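# Set-Multilinearization of Depth-3 Circuits Beyond Low Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Peleg, Shpilka and Volk gave algorithms that find optimal multilinear circuits and optimal set-multilinear circuits of depth 3. Both algorithms can be run on a tensor, and the second one computes its rank. We ask how far apart the two answers can be. Let $f$ be a tensor, of any order and any dimensions, that has a multilinear depth-3 circuit of top fan-in $k$. We prove the following.

1. Over every field, every flattening of $f$ has rank $k^{O(\log k)}$. Hence $f$ has a set-multilinear branching program of this width in every order.
2. This bound is tight. Over large enough fields, the flattening rank, and with it the tensor rank, can be $k^{\Omega(\log k)}$.
3. Over every fixed finite field, the tensor rank of $f$ is $k^{O(\log^2 k)}$. The same holds over any field if the variables have boundedly many distinct coefficients in the circuit, as they do in the example of item 2.

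Standard set-multilinearization has a cost exponential in the degree, whereas these bounds do not depend on the degree. Multilinearity is necessary: without it, the flattening rank can be $2^{k^{\Omega(1)}}$.

## 1 Introduction

A basic question in algebraic complexity is whether a structured polynomial is best computed by a circuit with the same structure. For tensors, this is the question of *set-multilinearization*. In low degree, a circuit for a tensor can be made set-multilinear at a moderate cost, and this fact underlies several approaches to lower bounds [NW97, Raz13, LST21]. The cost is at least exponential in the degree, so these transformations say little about tensors of high order.

The question also arises in circuit reconstruction. Bhargava, Saraf and Volkovich [BSV21] gave proper learning algorithms for multilinear and for set-multilinear depth-3 circuits of constant top fan-in. Peleg, Shpilka and Volk [PSV24] extended both to slowly growing top fan-in, and Bhargava and Shringi [BS24] gave a faster algorithm for the set-multilinear case. The two models are treated separately because a multilinear circuit for a tensor need not be a tensor decomposition. These works do not ask whether the optimal fan-ins actually differ, or by how much. That is the subject of this paper.

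### 1.1 Circuit Classes

A *gate* is a non-zero scalar times a product of non-constant linear functions on pairwise disjoint sets of variables. These functions are its *factors*, and they may have constant terms. A *multilinear $\Sigma^k\Pi\Sigma$ circuit* is a sum of at most $k$ gates.

Let the variables be partitioned into *blocks* $\mathbf x_1,\dots,\mathbf x_d$. A *tensor* is a polynomial $f$ in which every monomial is a product of one variable from each block. Its *tensor rank* $R(f)$ is the least number of products $\ell_1(\mathbf x_1)\cdots\ell_d(\mathbf x_d)$ of linear forms whose sum is $f$. Equivalently, it is the least top fan-in of a set-multilinear depth-3 circuit for $f$.

For $Y\subseteq[d]$, the *flattening* of $f$ along $Y$ is its matrix of coefficients, with rows indexed by monomials in the blocks of $Y$ and columns by monomials in the other blocks. Let $\mathrm{fr}(f)$ be the largest rank of a flattening. Then $\mathrm{fr}(f)\le R(f)$. By Nisan's theorem [Nis91], $\mathrm{fr}(f)$ is also the least width that suffices to write $f$ as a product $A_1(\mathbf x_{\pi(1)})\cdots A_d(\mathbf x_{\pi(d)})$ of matrices of linear forms, for every order $\pi$. Such a product is a *set-multilinear branching program*.

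### 1.2 Our Results

Throughout, $k\ge2$ and $\log$ is to base 2. Our main result bounds all flattening ranks in terms of $k$ alone.

**Theorem 1.1.** *Over any field, if a tensor $f$ is computed by a multilinear $\Sigma^k\Pi\Sigma$ circuit, then $\mathrm{fr}(f)\le k^{O(\log k)}$.*

Thus $f$ has a set-multilinear branching program of width $k^{O(\log k)}$ in every order. Equivalently, a single flattening of rank $w$ forces multilinear top fan-in $2^{\Omega(\sqrt{\log w})}$. The next theorem shows that this is optimal, and that the two algorithms of [PSV24] compute parameters that are not polynomially related.

**Theorem 1.2.** *Let $k=16^r$ and $|\mathbb F|\ge 4^r$. There is a tensor $f$ with*
$$R(f)\ge\mathrm{fr}(f)\ge k^{(\log k)/16}$$
*that is computed by a multilinear $\Sigma^k\Pi\Sigma$ circuit in which every variable of every factor has coefficient $1$.*

Under an assumption on the coefficients, we can set-multilinearize without increasing the depth. Let $q\ge1$. A circuit *has at most $q$ ratios* if, for every two variables $x,y$ of the same block, the ratio of their coefficients takes at most $q$ values over the factors that contain both. Constant terms and the scalars of the gates are unrestricted. Every circuit over $\mathbb F_q$ has at most $q$ ratios, and the circuit of Theorem 1.2 has one.

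**Theorem 1.3.** *Over any field, if a tensor $f$ is computed by a multilinear $\Sigma^k\Pi\Sigma$ circuit with at most $q$ ratios, then $R(f)\le k^{O(q^2\log^2k)}$.*

The decomposition is over the original field. Over small fields, such a bound cannot be deduced from flattening ranks. For example, view $\mathrm{Tr}(z_1\cdots z_d)$, with $z_i\in\mathbb F_4$, as a tensor over $\mathbb F_2$. Its flattenings have rank at most 2. At random non-zero $z_i$ it is non-zero with probability $2/3$, compared with $(2/3)^d$ for a rank-one tensor. Its rank is therefore at least $(3/2)^{d-1}$.

Finally, Theorem 1.1 fails for circuits that are not multilinear.

**Proposition 1.4.** *Over $\mathbb C$, the tensor $\prod_{i=1}^r(x_ix_i'+y_iy_i')$, with blocks $\{x_i,y_i\}$ and $\{x_i',y_i'\}$, has a flattening of rank $2^r$ and a general depth-3 circuit of top fan-in and degree $O(r^6)$.*

**Related work.** The closest result we know of is due to Kayal, Nair and Saha [KNS20]. They constructed multilinear depth-3 circuits of constant top fan-in whose read-once oblivious branching programs have exponential size in every order. Theorem 1.1 shows that tensors admit no such separation, even in the worst order of the blocks.

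Lower bounds for multilinear depth-3 circuits computing particular tensors, such as iterated matrix multiplication, appear in [KNS20] and in work of Chillara, Limaye and Srinivasan [CLS19]. Those proofs use the structure of the particular tensor, while Theorem 1.1 needs only one flattening of high rank. Raz [Raz13] and Chillara, Kumar, Saptharishi and Vinay [CKSV16] bounded the rank of tensors that have small formulas. Their models are more general, but their bounds are exponential in the degree.

The circuit in Theorem 1.2 combines two classical devices, Ryser's formula [Rys63] and Ben-Or's interpolation (see [SW01]). Proposition 1.4 adapts a construction from [Shp02, Kum18]. Our main contributions are the two upper bounds.

### 1.3 Proof Technique

A single gate, such as $\prod_i(x_i+x_i')(y_i+y_i')$, can have a set-multilinear part of exponential flattening rank. We therefore cannot argue gate by gate. We must use the fact that all the other monomials cancel.

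Suppose that $t$ of the blocks are pairs $\{x_i,y_i\}$. A gate *cuts* a pair if none of its factors contains both variables. We treat the gates in two groups.

- Gates that cut at most half of the pairs can all be annihilated by one linear operator acting on only $O(\log k)$ pairs.
- For the remaining gates, we send one variable of each pair to the rows of a coefficient matrix and the other to the columns, at random. Their ranks are then exponentially smaller than full, in expectation. Random partitions of this kind go back to Raz [Raz09].

The corresponding matrix of a tensor is diagonal up to a permutation, precisely because the other monomials cancel. It has full rank whenever its diagonal has no zero, and this forces $t=O(\log k)$. A Sauer–Shelah type lemma extracts such pairs from any flattening of high rank.

For Theorem 1.3 we count the sets of pairs on which a tensor survives certain derivatives. This count is a progress measure for a recursive decomposition.

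Both arguments depend on the number and size of the blocks. We reduce these to $\mathrm{poly}(k)$ first, by applying the bound on the syntactic rank of identities to the circuit and a rescaled copy of it.

### 1.4 Open Problems

Theorems 1.1 and 1.2 determine the largest flattening rank, up to the constant in the exponent. Our results for tensor rank are less complete. With boundedly many ratios, the exponent lies between $\log k$ and $\log^2k$. With unrestricted coefficients we prove only $R(f)\le2^{\mathrm{poly}(k)}$, which follows from Lemma 3.2. Is $R(f)\le k^{O(\log k)}$ always true? It would also be interesting to know whether the gap can be superpolynomial over $\mathbb F_2$.

## 2 Preliminaries

### 2.1 Coefficients and Restrictions

Let $I$ be a set of blocks. A *word on $I$* is a product $w$ of one variable from each block of $I$. For a multilinear polynomial $g$, let $g_w$ be the coefficient of $w$ when $g$ is viewed as a polynomial in the variables of $I$. Thus $g_w$ is obtained by differentiating with respect to the variables of $w$ and then setting all variables of $I$ to zero. A tensor on no blocks is a scalar, and has rank 0 or 1.

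**Observation 2.1.** *Differentiating a gate with respect to a variable, or fixing a variable to a constant, gives a gate or zero. Two variables that share a factor afterwards also shared a factor before, with the same coefficients.*

In particular, these operations do not increase the top fan-in or the number of ratios.

### 2.2 Selections

A *pair* is a set of two variables from the same block. A *selection* is a set of pairs from distinct blocks. If there are at most $m$ blocks, each with at most $m$ variables, then the number of selections of size at most $t$ is at most
$$\Bigl(1+m\tbinom m2\Bigr)^t\le m^{3t}.\tag{1}$$

### 2.3 The Rank Bound

**Theorem 2.2** ([DS07, SS13]; see [PSV24, Theorem 3.2]). *There is a monotone function $R_M(k)=O(k^2\log k)$ for which the following holds over every field. Let $T_1,\dots,T_k$ be gates that sum to zero, such that no non-empty proper subset of them sums to zero. Then the factors of the gates $T_j/\gcd(T_1,\dots,T_k)$ span a space of dimension at most $R_M(k)$.*

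The factors of a gate are linearly independent. Hence each $T_j$ has at most $R_M(k)$ factors outside the gcd.

## 3 Reducing the Order and the Dimensions

Write a linear function as $\ell=\ell_0+\ell_1+\dots+\ell_d$, where $\ell_0$ is a constant and $\ell_i$ is a linear form in $\mathbf x_i$. Call a factor *pure* if exactly one of these components is non-zero, and *mixed* otherwise. Set
$$\rho=\max\{1,R_M(2k)\},\qquad m=k\rho=O(k^3\log k).$$

**Lemma 3.1.** *Let $C$ be a multilinear $\Sigma^k\Pi\Sigma$ circuit that computes a tensor, and suppose that no non-empty set of its gates sums to zero. Then every gate of $C$ has at most $\rho$ mixed factors.*

*Proof.* We work over $\mathbb F(z_1,\dots,z_d)$ and put $z_0=1$. Let $g^z$ be the result of replacing each $\mathbf x_i$ by $z_i\mathbf x_i$ in $g$. Since $C$ computes a tensor,
$$\sum_{T\in C}T-\sum_{T\in C}\frac{T^z}{z_1\cdots z_d}=0.$$
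Partition these gates into minimal non-empty sets that sum to zero. By the assumption on $C$, the set containing a given $T\in C$ also contains a gate $T'$ from the second sum.

No mixed factor $\ell$ of $T$ divides $T'$. Otherwise $\ell=c\,u^z$ for a scalar $c$ and a linear function $u$ over $\mathbb F$, so $\ell_i=cz_iu_i$ for all $i$. Two non-zero components $\ell_i,\ell_j$ would then give $z_i/z_j\in\mathbb F$, which is false.

So the mixed factors of $T$ lie outside the gcd of its set, and Theorem 2.2 applies. ∎

**Lemma 3.2.** *Let $f\ne0$ be a tensor computed by a multilinear $\Sigma^k\Pi\Sigma$ circuit $C$. There are tensors $f_1,\dots,f_s$, each with at most $m$ blocks of at most $m$ variables, such that*
$$R(f)\le k^2\max_jR(f_j)\qquad\text{and}\qquad\mathrm{fr}(f)\le k^2\max_j\mathrm{fr}(f_j).$$
*Each $f_j$ has a multilinear $\Sigma^k\Pi\Sigma$ circuit with no more ratios than $C$.*

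*Proof.* Delete sets of gates that sum to zero until Lemma 3.1 applies. Let $\mathrm{sm}(T)$ be the part of $T$ supported on words on $[d]$. Then $f=\sum_T\mathrm{sm}(T)$.

Consider a gate with $\mathrm{sm}(T)\neq0$. Its pure factors lie in distinct blocks. Let $J_T$ be the set of the other blocks. Then $\mathrm{sm}(T)$ is the product of the pure factors and a tensor on $J_T$ that comes from the mixed factors. The product of the mixed factors has degree at most $\rho$, so $|J_T|\le\rho$.

In block $i$, the tensor $\mathrm{sm}(T)$ depends on at most $\rho$ linear forms: either one pure factor, or the $i$-th components of the mixed factors. Hence $f\in L_1\otimes\dots\otimes L_d$, where $L_i$ is a space of linear forms in $\mathbf x_i$ of dimension at most $m$.

In each block choose at most $m$ variables so that setting the others to zero is injective on $L_i$. These maps have linear left inverses, so they preserve tensor rank and all flattening ranks. Apply them, and continue to call the result $f$.

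Let $J=\bigcup_TJ_T$, so that $|J|\le m$. We have $f=\sum_Tp_Th_T$, where $h_T$ is a tensor on $J$ and $p_T$ is a tensor of rank at most one on the other blocks. The coefficients $f_w$, for words $w$ on $[d]\setminus J$, lie in the span of the $h_T$. Choose among these coefficients a basis $f_1,\dots,f_s$ of their span. Then $s\le k$, and we can write
$$f=\sum_{j=1}^sg_jf_j$$
with $g_j$ a tensor on $[d]\setminus J$.

Applying functionals dual to the $f_j$ shows that each $g_j$ lies in the span of the $p_T$. Thus $R(g_j)\le k$, and both inequalities follow. Observation 2.1 provides the circuits for the $f_j$. ∎

## 4 Circuits That Are Set-Multilinear in Many Pairs

In this section the variables consist of $t$ disjoint pairs $\{x_i,y_i\}$, which we treat as blocks, and further variables $\mathbf z$. A polynomial is *paired* if each of its monomials is a word on all $t$ pairs times a monomial in $\mathbf z$.

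A gate *keeps* a pair if one of its factors contains both variables, and otherwise it *cuts* the pair. Let $S(T)\subseteq[t]$ be the set of pairs cut by $T$. We call $T$ *light* if $|S(T)|\le t/2$.

### 4.1 Gates That Cut Many Pairs

A *split* of a set $B$ of pairs declares one variable of each pair to be left and the other to be right. Given a split and a multilinear polynomial $g$ in these variables, let $M(g)$ be its $2^{|B|}\times2^{|B|}$ coefficient matrix. Rows are indexed by multilinear monomials in the left variables, and columns by those in the right variables.

**Lemma 4.1.** *Let $T$ be a gate in the variables of $B$, over any field, that cuts $c$ pairs. For a uniformly random split,*
$$\mathbb E\bigl[\operatorname{rank}M(T)\bigr]\le2^{|B|}(3/4)^{c/2}.$$

*Proof.* Partition the $2|B|$ variables into *parts*: the variable sets of the factors, and a singleton for each variable missing from $T$. Call a part *separated* if it contains both a left and a right variable.

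The coefficient matrix of a factor has rank at most 2, and has rank 1 if its part is not separated. Rank is multiplicative over products on disjoint variables. So $\operatorname{rank}M(T)\le2^s$, where $s$ is the number of separated parts.

Let $u$ be the number of parts that are pairs of $B$, let $e$ be the number of other parts of size two, and put $h=|B|-u-e$. A part that is a pair is kept, so $e+h\ge c$. The parts of size other than two cover $2h$ variables. At most $2h/3$ of them are separated, since singletons never are.

View the $e$ parts as edges, each joining the two pairs it meets. They form a loopless multigraph on $B$ of maximum degree at most two, which contains a forest with at least $e/2$ edges. Whether an edge is separated is determined by the parity of the choices at its two ends. The forest edges are therefore separated independently, each with probability $1/2$. Each contributes a factor $3/2$ to $\mathbb E[2^s]$, and each other edge contributes at most 2. Hence
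$$\mathbb E[2^s]\le2^u\cdot2^{2h/3}\cdot2^e(3/4)^{e/2}=2^{|B|}\,2^{-h/3}(3/4)^{e/2}.$$
The lemma follows because $2^{-1/3}\le(3/4)^{1/2}$. ∎

A *test* on $A\subseteq[t]$ is an operator $\beta(g)=\sum_w\beta_wg_w$, where $w$ ranges over the $2^{|A|}$ words on $A$ and $\beta_w\in\mathbb F$.

**Lemma 4.2.** *Let $g$ be a paired polynomial computed by a multilinear $\Sigma^k\Pi\Sigma$ circuit. Let $\beta$ be a test on a set $A$ of at most $a$ pairs, and let $B=[t]\setminus A$. Suppose that*

1. *$\beta(T)=0$ for every light gate $T$ of the circuit, and*
2. *$\beta(g)_v\ne0$ for every word $v$ on $B$.*

*Then $t\le12a+10\log k$.*

*Proof.* We may assume that $t>2a$. By the first condition, $\beta(g)$ is a sum of at most $2^ak$ gates $\beta_wT_w$, where $T$ is not light. By Observation 2.1, each of them cuts at least $t/2-a$ pairs of $B$. Regard them as gates in the variables of $B$ over the field $\mathbb F(\mathbf z)$.

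Over this field, the monomials of $\beta(g)$ are exactly the words on $B$, by the second condition. So for every split, $M(\beta(g))$ has exactly one non-zero entry in each row and each column. Its rank is $2^{|B|}$. Subadditivity of rank and Lemma 4.1 give
$$1\le2^ak\,(3/4)^{(t/2-a)/2}.$$
Since $\log(4/3)>2/5$, we get $(t/2-a)/5\le a+\log k$, which is the claimed bound. ∎

### 4.2 Annihilating the Light Gates

**Theorem 4.3.** *Let $g$ be a paired polynomial whose $2^t$ coefficients $g_w\in\mathbb F[\mathbf z]$ are linearly independent over $\mathbb F$. If $g$ is computed by a multilinear $\Sigma^k\Pi\Sigma$ circuit, then $t\le58\log k+12$.*

*Proof.* Let $a=\lfloor4\log k\rfloor+1$. We may assume that $t\ge a$. Choose $A\subseteq[t]$ of size $a$ uniformly at random. For a light gate $T$,
$$\mathbb E\bigl[2^{|A\cap S(T)|}\bigr]=\sum_{I\subseteq S(T)}\Pr[I\subseteq A]\le(1+a/t)^{t/2}\le \exp(a/2)\le2^{3a/4}.$$
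We can therefore fix $A$ so that
$$\sum_{T\text{ light}}2^{|A\cap S(T)|}\le k\,2^{3a/4}<2^a.\tag{2}$$

If $T$ keeps the pair $\{x_i,y_i\}$ in a factor $\ell$, then $\partial_{x_i}T$ and $\partial_{y_i}T$ are non-zero multiples of $T/\ell$. Consequently, $T_w$ and $T_{w'}$ are proportional whenever the words $w,w'$ on $A$ agree on $A\cap S(T)$. The polynomials $T_w$ thus span a space of dimension at most $2^{|A\cap S(T)|}$, and the equation $\beta(T)=0$ imposes at most that many linear conditions on a test $\beta$ on $A$.

By (2), some non-zero test $\beta$ annihilates all light gates. For every word $v$ on the remaining pairs, $\beta(g)_v=\sum_w\beta_wg_{wv}$ is non-zero, by linear independence. Lemma 4.2 gives $t\le12a+10\log k\le58\log k+12$. ∎

## 5 Bounding the Flattening Ranks

### 5.1 Shattering by Spaces of Tensors

In this section $\mathbb F$ is infinite. Let $U$ be a linear space of tensors on a set $Y$ of blocks, and let $\sigma$ be a selection. A *restriction to $\sigma$* assigns constants to the blocks of $Y$ that $\sigma$ does not meet, and sets the unselected variables of the other blocks to zero.

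We say that $U$ *shatters* $\sigma$ if some restriction to $\sigma$ maps $U$ onto the whole $2^{|\sigma|}$-dimensional space of tensors in the pairs of $\sigma$. The next lemma is a linear version of the Sauer–Shelah lemma, in the forms given by Pajor [Paj85] and Natarajan [Nat89], and is proved by the usual induction.

**Lemma 5.1.** *The space $U$ shatters at least $\dim U$ selections.*

*Proof.* We use induction on $|Y|$. If $Y$ is empty, then $\dim U\le1$, and a non-zero $U$ shatters the empty selection.

Otherwise, let $v_1,\dots,v_n$ be the variables of one block, and put
$$W_j=\{g\in U:g_{v_1}=\dots=g_{v_{j-1}}=0\},\qquad U_j=\{g_{v_j}:g\in W_j\}.$$
Then $\dim U=\sum_j\dim U_j$.

Let $\sigma$ be a selection in the other blocks that is shattered by exactly $r\ge1$ of the spaces $U_j$. Surjectivity is a Zariski open condition on the assigned constants, so one restriction $g\mapsto\bar g$ works for all $r$ spaces.

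Setting $v_j=1$ for one of these indices $j$, and the rest of the block to zero, shows that $U$ shatters $\sigma$.

If $j<j'$ are two of these indices, then $U$ also shatters $\sigma\cup\{\{v_j,v_{j'}\}\}$. Indeed, consider the map $g\mapsto v_j\,\overline{g_{v_j}}+v_{j'}\,\overline{g_{v_{j'}}}$. The image of $W_{j'}$ contains $v_{j'}h$ for every tensor $h$ in the pairs of $\sigma$. The image of $W_j$ contains an element with any prescribed coefficient of $v_j$. Together they span the whole space.

So $\sigma$ accounts for $1+\binom r2\ge r$ selections shattered by $U$, and different $\sigma$ account for different selections. Summing over $\sigma$ and applying the induction hypothesis to each $U_j$ proves the lemma. ∎

### 5.2 Proof of Theorem 1.1

Flattening ranks do not change under field extensions, so we may take $\mathbb F$ to be infinite. By Lemma 3.2, at the cost of a factor $k^2$, we may assume that $f$ has at most $m$ blocks of at most $m$ variables.

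Fix $Y$, and let $U$ be the column space of the flattening along $Y$, viewed as a space of tensors on $Y$. Suppose that $U$ shatters a selection $\sigma$ of size $t$. Apply the corresponding restriction to $f$. The result $g$ is a paired polynomial, where $\mathbf z$ consists of the blocks outside $Y$, and it has a multilinear $\Sigma^k\Pi\Sigma$ circuit.

The flattening of $g$ along the pairs has $2^t$ rows, and its column space has dimension $2^t$. Its rows, which are the coefficients $g_w$, are therefore linearly independent. Theorem 4.3 gives $t\le58\log k+12$. By Lemma 5.1 and (1),
$$\dim U\le m^{3(58\log k+12)}=k^{O(\log k)}.\qquad∎$$

## 6 Bounding the Tensor Rank

Let $f$ be a tensor computed by a multilinear $\Sigma^k\Pi\Sigma$ circuit $C$ with at most $q$ ratios. Fix an order on the variables. For each pair $e=\{x,y\}$, with $x$ before $y$, let $\mathcal D_e$ consist of the derivatives
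$$\partial_x,\qquad\partial_y,\qquad\partial_x-\gamma\,\partial_y,$$
where $\gamma$ ranges over the ratios of the coefficient of $x$ to that of $y$ in the factors of $C$ containing both. Then $2\le|\mathcal D_e|\le q+2$. Every gate of $C$ that keeps $e$ is annihilated by one of the at most $q$ derivatives of the third kind.

Let $g$ be a tensor on some of the blocks. A selection $\sigma$ in these blocks is *alive for $g$* if
$$\Bigl(\prod_{e\in\sigma}D_e\Bigr)g\neq0\qquad\text{for every choice of }D_e\in\mathcal D_e.$$
Let $N(g)$ be the number of selections alive for $g$. The empty selection is alive whenever $g\neq0$, so $N(g)=0$ exactly when $g=0$.

### 6.1 Alive Selections Are Small

**Lemma 6.1.** *Every selection that is alive for $f$ has size $O(q\log k)$.*

*Proof.* Let $\sigma$ be alive, let $t=|\sigma|$, and put $a=\lfloor4q\ln k\rfloor+1$. We may assume that $t\ge4a$. In the blocks met by $\sigma$, set the unselected variables to zero. This turns $f$ into a paired polynomial $g$, and does not change any of the polynomials $(\prod_{e\in\sigma}D_e)f$.

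We annihilate the light gates of the restricted circuit greedily, using a new pair at each step. During the first $a$ steps, every light gate keeps at least $t/2-a\ge t/4$ unused pairs. Some unused pair $e$ is therefore kept by at least a quarter of the light gates that remain. Some $D_e\in\mathcal D_e$ then annihilates at least a $1/(4q)$ fraction of the remaining light gates. Since $k(1-\frac1{4q})^a<1$, none remains after at most $a$ steps.

Let $A$ be the set of pairs used. Let $\beta$ apply the chosen derivatives and then set the variables of $A$ to zero. This is a test on $A$. It annihilates every light gate, because derivatives commute.

For a word $v$ on the other pairs, $\beta(g)_v$ has the form $(\prod_{e\in\sigma}D_e)f$, where $D_e$ is a coordinate derivative for $e\notin A$. It is non-zero because $\sigma$ is alive. Lemma 4.2 gives $t\le12a+10\log k$. ∎

### 6.2 From Few Alive Selections to Low Rank

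The next lemma uses no circuit for $g$. We expand $g$ along a block so that $N$ drops by a fixed factor in all branches but one. The recursion is in the style of those used for decision tree rank [EH89] and for mistake bounds [Lit88].

**Lemma 6.2.** *If $g\ne0$ has $d$ blocks of at most $m$ variables, then*
$$R(g)\le(1+md)^{(q+2)\ln N(g)}.$$

*Proof.* Put $\theta=1-\frac1{q+2}$. We prove by induction on $d$ that, for every integer $L\ge0$,
$$N(g)<\theta^{-(L+1)}\quad\Longrightarrow\quad R(g)\le(1+md)^L.\tag{3}$$
The lemma follows by taking $L=\lfloor\log_{1/\theta}N(g)\rfloor\le(q+2)\ln N(g)$. For $d=0$, statement (3) is clear.

Let $d\ge1$, and let $\mathcal M$ be the set of selections that are alive for $g$ and avoid the first block. For a directional derivative $D$ in the first block, let $\mathcal N_D$ be the set of selections alive for $Dg$. Then $\mathcal N_D\subseteq\mathcal M$, so $N(Dg)\le N(g)$. Call $D$ *shrinking* if $N(Dg)\le\theta N(g)$.

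We claim that for every pair $e$ in the first block, some $D\in\mathcal D_e$ is shrinking. Let $s=|\mathcal D_e|$ and $\mathcal I=\bigcap_{D\in\mathcal D_e}\mathcal N_D$. If $\sigma\in\mathcal I$, then $\sigma\cup\{e\}$ is alive for $g$. Hence $|\mathcal M|+|\mathcal I|\le N(g)$. A selection in $\mathcal M\setminus\mathcal I$ belongs to at most $s-1$ of the sets $\mathcal N_D$, so
$$\sum_{D\in\mathcal D_e}|\mathcal N_D|\le(s-1)|\mathcal M|+|\mathcal I|\le(s-1)N(g).$$
Some $D\in\mathcal D_e$ therefore has $N(Dg)\le(1-1/s)N(g)\le\theta N(g)$, as claimed.

By the claim, any two coordinate derivatives of the first block are linearly dependent modulo the span of the shrinking derivatives. That span thus has codimension at most one. Choose a basis $D_1,\dots,D_n$ of the directional derivatives in the block, where $n\le m$, such that $D_2,\dots,D_n$ are shrinking. If $\ell_1,\dots,\ell_n$ is the dual basis of linear forms, then
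$$g=\sum_{j=1}^n\ell_j\cdot D_jg.$$

Assume the hypothesis of (3). If $L=0$, then for $j\ge2$ we have $N(D_jg)<1$, and so $D_jg=0$. Hence $R(g)\le R(D_1g)\le1$ by induction.

If $L\ge1$, put $u=1+m(d-1)$. Apply the induction hypothesis with $L$ to $D_1g$, and with $L-1$ to the other terms. This gives
$$R(g)\le u^L+m\,u^{L-1}\le(u+m)^L=(1+md)^L.\qquad∎$$

### 6.3 Proof of Theorem 1.3

By Lemma 3.2, at the cost of a factor $k^2$, we may assume that $f\ne0$ has at most $m$ blocks of at most $m$ variables. Lemma 6.1 and (1) give $\ln N(f)=O(q\log^2k)$. By Lemma 6.2,
$$R(f)\le(1+m^2)^{O(q^2\log^2k)}=k^{O(q^2\log^2k)}.\qquad∎$$

## 7 Separations

### 7.1 Proof of Theorem 1.2

Let $s=2^r+1$, $n=rs$ and $d=2r$. Consider the rectangular permanent
$$f=\sum_{\pi:[d]\to[n]\text{ injective}}\ \prod_{i=1}^dx_{i,\pi(i)},$$
whose blocks are the rows of the matrix $(x_{i,j})$.

For $S\subseteq[d]$ put $\ell_{S,j}=\sum_{i\in S}x_{i,j}$, and let $e_d$ be the elementary symmetric polynomial of degree $d$. Then
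$$f=\sum_{\emptyset\ne S\subseteq[d]}(-1)^{d-|S|}\,e_d(\ell_{S,1},\dots,\ell_{S,n}).$$
Indeed, each monomial on the right uses $d$ distinct columns. By inclusion–exclusion, its total coefficient is 1 if it uses every row, and 0 otherwise.

The polynomial $e_d(\ell_{S,1},\dots,\ell_{S,n})$ is the coefficient of $\tau^{n-d}$ in $\prod_j(\tau+\ell_{S,j})$. It is therefore a linear combination of the values of this product at $n+1$ distinct field elements. These exist because $n+1\le(r+1)2^r\le4^r$. Each value is a gate, since its factors use different columns, and all its variables have coefficient 1. In total there are at most $2^d(n+1)\le16^r=k$ gates.

Now flatten $f$ along the first $r$ rows. Divide the columns into $r$ groups of size $s$, and keep only the words in which rows $i$ and $r+i$ use the $i$-th group. The resulting submatrix is $(J-I)^{\otimes r}$, where $J$ is the $s\times s$ all-ones matrix. Over every field $\operatorname{rank}(J-I)\ge s-1$. Hence
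$$\mathrm{fr}(f)\ge2^{r^2}=k^{(\log k)/16}.\qquad∎$$

### 7.2 Proof of Proposition 1.4

The flattening that separates the primed blocks from the unprimed ones is the identity matrix of size $2^r$.

To build the circuit, shift every $y_i$ and $y_i'$ by 1. The tensor becomes $Q=\prod_{i=1}^r(1+p_i)$, where each $p_i$ is a polynomial in four variables with no constant term.

Fix $p=p_i$. We construct products $G_j$ of linear functions that agree with $1+p$ in all degrees up to $j$, starting from $G_0=1$. Let $h$ be the degree-$j$ part of $1+p-G_{j-1}$. Over $\mathbb C$, the $j$-th powers of linear forms span the forms of degree $j$, and scalars have $j$-th roots. So $h=\sum_b\ell_b^{\,j}$ with at most $\binom{j+3}3$ terms. Set
$$G_j=G_{j-1}\prod_b(1+\ell_b^{\,j}).$$
This agrees with $G_{j-1}+h$, and hence with $1+p$, in all degrees up to $j$. Each $1+\ell_b^{\,j}$ splits into $j$ linear functions, so $G_{2r}$ has $O(r^5)$ factors.

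Multiplying over $i$ gives a product $G$ of $O(r^6)$ linear functions whose part of degree at most $2r$ equals $Q$. By interpolation, $Q$ is a linear combination of $\deg G+1$ polynomials obtained from $G$ by scaling all variables by a constant. Undoing the shift completes the proof. ∎
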